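\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\hX}{\hat{X}}
\newcommand{\dH}{\dim_{\mathrm H}}
\newcommand{\dP}{\dim_{\mathrm P}}
\newcommand{\gup}{\overline{\gamma}}
\newcommand{\glo}{\underline{\gamma}}

\title{Regret lower bounds and the dimension of their exceptional sets
in the stochastic multi-armed bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

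\begin{document}
\maketitle

\begin{abstract}
Salomon, Audibert and El Alaoui proved that a bandit policy whose expected
regret is at most $n^{\alpha+o(1)}$ in every environment pays, in every
environment, at least $1-\alpha$ times the Lai--Robbins bound. We determine
exactly what survives of this result when the hypothesis only holds on
average over the environment. For rewards with values in a finite set, we
describe the best regret curves of such policies up to $o(\log n)$, in all
environments at once. It follows that the smallest multiple of the
Lai--Robbins bound that can be guaranteed on a set of environments with given
best arms is $1-\alpha$ minus half a packing codimension, or zero if this is
negative. If the guarantee is only required along subsequences, Hausdorff
dimension takes over, but only up to a threshold, which is $\alpha=1/2$ for
Bernoulli rewards and a single best arm. Past this threshold we find the
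extreme values of the constant for each Hausdorff dimension. Finally, within
this class any countable family of policies is matched in probability by a
single one, although no policy is optimal.
\end{abstract}

\section{Introduction and notations}

In a multi-armed bandit problem, an agent repeatedly chooses among several
sources of random rewards whose laws are unknown. Lower bounds on the regret
say how much exploration this requires. No such bound can hold in a given
environment without an assumption on the policy, since the agent may happen
to draw the best arm forever. The classical assumption is that the policy
does well in \emph{all} environments. We study policies that are only known
to do well \emph{on average}, which is what a bound on the Bayesian regret
provides.

The model consists of:
\begin{itemize}
\item a number of arms $K\geq2$;
\item a known set of possible rewards $\cZ=\{z_0<\dots<z_d\}\subset[0,1]$,
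with $d\geq1$;
\item an unknown environment $\theta=(\nu_1,\dots,\nu_K)\in\Theta=\cP^K$,
where $\cP$ is the set of laws with support $\cZ$.
\end{itemize}
Bernoulli rewards correspond to $d=1$. At each round the agent draws an arm
$k$, as a possibly randomized function of the past, and observes an
independent reward with law $\nu_k$. Policies do not depend on a horizon. We
write $X_{k,1},X_{k,2},\dots$ for the successive rewards of arm $k$, and
$T_k(n)$ for its number of draws in the first $n$ rounds. Its mean is $\mu_k$
and its gap is $\Delta_k=\mu^*-\mu_k$, where $\mu^*=\max_l\mu_l$. By
\emph{regret} we mean
$$R_n=\sum_{k=1}^K\Delta_kT_k(n),$$
so that $\E_\theta R_n$ is the usual expected regret. Environments in which
all arms are optimal have no regret and are disregarded. For a suboptimal arm
$k$, let $D_k(\theta)\in(0,+\infty)$ be the infimum of the Kullback--Leibler
divergence $KL(\nu_k,\tnu)$ over the laws $\tnu\in\cP$ with mean greater than
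$\mu^*$, and set
$$C(\theta)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k(\theta)}.$$

Fix $\alpha\in[0,1)$ and write $\beta=1-\alpha$. Following \citet{SAE}, a
policy is \emph{$\alpha$-consistent} if $\E_\theta R_n=o(n^a)$ for all
$a>\alpha$ and all $\theta$. Their Theorem 8 implies that such a policy
satisfies
\begin{equation}\label{eq:SAE}
\forall\theta,\qquad
\liminf_{n\to+\infty}\frac{\E_\theta R_n}{C(\theta)\log n}\geq1-\alpha.
\end{equation}
(Their sets of laws are larger than $\cP$, but the proof only uses the
product form of $\Theta$.) The case $\alpha=0$ is the bound of \citet{LR} and
\citet{BK}. Thus \citet{SAE} weakened the \emph{rate} in the classical
hypothesis. We also change the \emph{quantifier}.

Identify $\nu\in\cP$ with $(\nu(z_1),\dots,\nu(z_d))$, so that $\cP$ is an
open simplex of $\R^d$. Let $\lambda$ denote the uniform probability on
$\cP$, or on any power of $\cP$.

\begin{defi}\label{def:avg}
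The average regret of a policy is
$\cR_n=\int_\Theta\E_\theta R_n\,d\lambda(\theta)$. The policy is
$\alpha$-consistent on average if $\cR_n=o(n^a)$ for all $a>\alpha$.
\end{defi}

Any prior whose density is bounded away from zero and infinity defines the
same class. Since $\alpha$-consistency carries no uniformity in $\theta$, we
do not claim that it implies Definition~\ref{def:avg}. However, finite-time
bounds of the usual form imply both. Indeed, under $\lambda$ the mean of an
arm has a density bounded by $L=d!/(z_d-z_0)$, as one sees by fixing all
coordinates but the last. Hence $\Delta_k$ has a bounded density on $(0,1]$,
and
\begin{equation}\label{eq:usual}
\Big(\forall\theta,\ \forall k,\ \
\E_\theta T_k(n)\leq A\Big(\frac{\log n}{\Delta_k^2}+n^a\Big)\Big)
\quad\Longrightarrow\quad\cR_n=O(\log^2n+n^a),
\end{equation}
where one uses $T_k(n)\leq n$ when $\Delta_k\leq1/n$. In particular the
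policy {\sc ucb}($\rho$), $\rho<\frac12$, is $(1-2\rho)$-consistent on
average, by the proof of Theorem 3 of \citet{SAE}.

\medskip
Our results are expressed in terms of the laws of the best arms. In the whole
paper, $S$ is a nonempty proper subset of $\{1,\dots,K\}$, and $\Theta_S$ is
the set of environments whose set of optimal arms is exactly $S$. We view
$\theta_S=(\nu_k)_{k\in S}$ as a point of $\cP^S\subset\R^q$, where
$$q=d\,|S|.$$
For a Borel probability measure $m$ on $\R^q$, define
\begin{equation}\label{eq:Lambda}
\Lambda_m(x,n)=\log\ \max_{t\in\{1,\dots,n\}}\
\frac{t^{\beta-q/2}}{m\big(B(x,t^{-1/2})\big)}\ \in[0,+\infty],
\end{equation}
where $B(x,r)$ is the closed ball for the supremum norm. Our main result is
that the best regret curves of policies that are $\alpha$-consistent on
average are, up to $o(\log n)$, the functions
$$n\longmapsto C(\theta)\,\Lambda_m(\theta_S,n),\qquad\theta\in\Theta_S.$$
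Every measure $m$ is achieved by a policy of the class
(Theorem~\ref{th:up}), and every policy of the class is bounded below by the
curves of a single measure (Theorem~\ref{th:low}).

Formula \eqref{eq:Lambda} can be read as follows. After $t$ rounds the agent
knows $\theta_S$ with precision $t^{-1/2}$, so the environments that may
still be confused with $\theta$ have mass about $t^{-q/2}$. A regret of
$C(\theta)\ell$ rules them out with error probability about $e^{-\ell}$.
They then contribute $t^{1-q/2}e^{-\ell}$ to an average regret that may not
exceed about $t^\alpha$. The measure $m$ records how this budget is shared
between the values of $\theta_S$. The maximum over $t$ appears because regret
never decreases.

We deduce the best constant on an arbitrary nonempty set $F\subset\Theta_S$.
Let $E=\{\theta_S:\theta\in F\}$, and let $\dP E$ and $\dH E$ be its packing
and Hausdorff dimensions. The smallest bound on
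$\limsup_n\E_\theta R_n/(C(\theta)\log n)$ that a policy of the class can
guarantee on $F$ is
$$\Big(1-\alpha-\frac{q-\dP E}{2}\Big)_+ .$$
For the lower limit, which is the quantity in \eqref{eq:SAE}, the same
formula holds with $\dH E$ provided that $q\leq2\beta$. If $q>2\beta$, the
best constant on a set with $\dH E=s$ lies between
$$\Big(\beta-\frac{q-s}{2}\Big)_+\qquad\text{and}\qquad
\frac{2\beta^2s}{2\beta s+q(q-s)},$$
and for a single best arm both values occur. For example, take Bernoulli
rewards and $\alpha=0$, and let $F$ be the set of environments in which arm 1
is the only best arm and has its mean in the triadic Cantor set. Then the
optimal regret on $F$ is $\frac12(1+\frac{\log2}{\log3})\approx0.815$ times
the Lai--Robbins bound. More generally, \eqref{eq:SAE} remains true almost
everywhere, and the environments where the lower limit is at most
$c<1-\alpha$ have Hausdorff codimension at least $2(1-\alpha-c)$.

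\medskip
Several lines of work are related to ours. \citet{Lai87} and \citet{Kau18}
showed, in one-parameter families, that the optimal Bayesian regret has order
$\log^2n$. Their lower bounds are on the integral of the regret, whereas we
ask what a small integral implies in each environment. \citet{GMS} gave
finite-time versions of the classical bound. \citet{FG} related expected
regret to the tails of the regret, and \citet{Lat15} described the worst-case
price of favouring an arm. These three papers constrain the policy
environment by environment, or in the worst case.

The closest ideas come from statistics. Hodges' estimator beats the Fisher
bound at a point, and such points form a null set (\citealp{LeCam}; see
\citealp{Vovk} for the history). The coding bound of \citet{Ris86} also holds
outside a null set, and \citet{BH98} linked the two phenomena. Our
construction favours a thin set of parameters in the manner of Hodges and of
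\citet{Cov73}, and the rate of $\frac12\log n$ per dimension is the one found
in Rissanen's bound. The description of Hausdorff and packing dimensions by
lower and upper limits of code lengths is well known
\citep{Lutz,AHLM}; we use it in the measure-theoretic form of \citet{Cut95}.
To our knowledge, neither the curves \eqref{eq:Lambda} nor the dimension of
the exceptions to a regret lower bound appear in the literature.

Section~\ref{sec:up} constructs the policies, and Section~\ref{sec:low}
proves the matching lower bound. Section~\ref{sec:sel} applies both to
selectivity. Section~\ref{sec:dim} establishes the dimension formulas. We
shall often use two properties of \eqref{eq:Lambda}:
\begin{equation}\label{eq:prop}
m\geq\kappa m'\ \Longrightarrow\ \Lambda_m\leq\Lambda_{m'}+\log\frac1\kappa,
\qquad\qquad
\Lambda_\lambda(x,n)=\beta\log n+O(1)\quad(x\in\cP^S).
\end{equation}
The second holds because $\cP^S$ is open, so that $\lambda(B(x,r))$ has order
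$r^q$ for $r\leq1$.

\section{Bounds on the regret of interrupted {\sc ucb} policies}
\label{sec:up}

Our policies run an Upper Confidence Bound policy $\cU$, and interrupt it
from time to time in order to draw the arms that it prefers. We need $\cU$ to
be asymptotically optimal and to obey a bound that is uniform in $\theta$. A
convenient choice combines the Kullback--Leibler index \citep{BK,CGMMS} with
the index of {\sc ucb}1 \citep{ACF}. Let $\hat\nu_{k,s}$ and $\hX_{k,s}$ be
the empirical law and the empirical mean of $X_{k,1},\dots,X_{k,s}$. For
$t\geq3$ set $f(t)=\log t+(2d+4)\log\log t$ and
$$
U_{k,s,t}=\begin{cases}
\max\big\{\text{mean of }\nu:\ \nu\text{ a law on }\cZ,\
s\,KL(\hat\nu_{k,s},\nu)\leq f(t)\big\}&\text{if }s\leq\log^2t,\\[2pt]
\hX_{k,s}+\sqrt{2\log t/s}&\text{otherwise.}
\end{cases}
$$
After one draw of each arm, $\cU$ draws at round $t$ the first arm that
maximizes $U_{k,T_k(t-1),t}$. The next lemma is proved by standard arguments,
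which we include for completeness.

\begin{lemm}\label{lem:U}
The policy $\cU$ has the following properties.
\begin{enumerate}
\item[(a)] There is a constant $A$ such that
$\E_\theta T_k(n)\leq A\log n/\Delta_k^2$ for all $\theta$, all suboptimal
$k$ and all $n\geq3$.
\item[(b)] For all $\theta$ and $\varepsilon>0$, there is an integrable
random variable $W$ such that
$R_n\leq(1+\varepsilon)C(\theta)\log n+W$ for all $n\geq1$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $k^*$ be an optimal arm, and let $W_0$ be the number of $t\geq3$ such
that $U_{k^*,s,t}<\mu^*$ for some $s\leq t$. The law $\hat\nu_{k^*,s}$ takes
at most $(s+1)^d$ values, and it takes the value $\nu'$ with probability at
most $e^{-sKL(\nu',\nu_{k^*})}$. With Hoeffding's inequality for
$s>\log^2t$, this gives
$$
\E_\theta W_0\leq\sum_{t\geq3}\Big(\sum_{s\leq\log^2t}(s+1)^de^{-f(t)}
+t\cdot t^{-4}\Big)
\leq\sum_{t\geq3}\Big(\frac{2^d}{t\log^2t}+\frac1{t^3}\Big)<+\infty .
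$$
Apart from its first draw and these $W_0$ rounds, a suboptimal arm $k$ is
only drawn when its index is at least $\mu^*$. Hence
$T_k(n)\leq1+W_0+|\mathcal I_n|$, where $\mathcal I_n$ is the set of $s\geq1$
such that $U_{k,s,t}\geq\mu^*$ for some $t\in\{3,\dots,n\}$.

By Pinsker's inequality, $U_{k,s,t}\leq\hX_{k,s}+\sqrt{2f(n)/s}$ for
$t\leq n$. So any $s\in\mathcal I_n$ satisfies $s\leq8f(n)/\Delta_k^2$ or
$\hX_{k,s}\geq\mu_k+\Delta_k/2$. By Hoeffding's inequality,
$\E_\theta|\mathcal I_n|\leq(8f(n)+2)/\Delta_k^2$, and (a) follows.

Now let $0<D'<D_k(\theta)$. There is a neighbourhood $V$ of $\nu_k$ such that
$KL(\nu',\nu)>D'$ for all $\nu'\in V$ and all $\nu$ with mean at least
$\mu^*$. Otherwise, compactness and the lower semicontinuity of $KL$ would
give a law $\nu$ with mean at least $\mu^*$ and $KL(\nu_k,\nu)\leq D'$. This
law would lie in $\cP$, and mixing it with a small mass at $z_d$ would
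contradict the definition of $D_k(\theta)$. Consequently, any
$s\in\mathcal I_n$ satisfies
$$s\leq f(n)/D',\qquad\text{or}\quad\hat\nu_{k,s}\notin V,\qquad
\text{or}\quad\hX_{k,s}+\sqrt2\,s^{-1/4}\geq\mu^*.$$
The number of $s$ that satisfy one of the last two conditions does not depend
on $n$, and it is integrable by Hoeffding's inequality. As $f(n)\sim\log n$,
we obtain (b).
\end{proof}

Let $\cS$ be a family of nonempty proper subsets of $\{1,\dots,K\}$, and for
each $S\in\cS$ let $m_S$ be a probability measure on $\R^{d|S|}$. Set
$$N_i=2^{i^2},\qquad r_{i,t}=\sqrt{\frac{\log(3it)}{t}}\ \geq t^{-1/2},$$
and let $i_0\geq2$ be an integer, which will be chosen in terms of $K$ and
$\cZ$ only. For a tuple $x$ of laws on $\cZ$, let $w(x)$ be the difference
between the largest and the smallest of their means. The mean is
$d$-Lipschitz for the supremum norm, so $w$ is $2d$-Lipschitz. The
\emph{interrupted policy} is defined as follows.
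\begin{itemize}
\item Follow $\cU$. For each $i\geq i_0$, suspend $\cU$ when it has played
$N_i$ rounds. Then perform the \emph{run} $(i,S)$ for each $S\in\cS$ such
that $\cU$ has drawn arms of $S$ at least $N_i/2$ times in total, in a fixed
order. Then resume $\cU$, which ignores the rounds and the rewards of all
runs.
\item The run $(i,S)$ is a sequence of blocks, in each of which every arm of
$S$ is drawn once. After block $t$, let $\hat x_t\in\R^q$ be the tuple of
empirical laws of the rewards of this run. The run continues if and only if
$t<2^{i^3}$ and
\begin{equation}\label{eq:test}
m_S\big(B(\hat x_t,2r_{i,t})\big)\geq\frac{t^{\beta-q/2}}{N_{i-1}}
\qquad\text{and}\qquad w(\hat x_t)\leq2d\,r_{i,t}.
\end{equation}
\end{itemize}
A run is thus long when the arms of $S$ look tied and their laws fall where
$m_S$ is large. Relying on the most drawn arm is a classical recommendation
rule \citep{BMS}.

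\begin{theo}\label{th:up}
For $i_0$ large enough, the interrupted policy has the following properties.
\begin{enumerate}
\item[(i)] It is $\alpha$-consistent on average. If all members of $\cS$ are
singletons, its average regret exceeds that of $\cU$ by at most $n^\alpha$.
\item[(ii)] For all $S\in\cS$ and $\theta\in\Theta_S$, $\P_\theta$-almost
surely,
$$R_n\leq C(\theta)\min\big\{\Lambda_{m_S}(\theta_S,n),\ \log n\big\}
+o(\log n).$$
\item[(iii)] If moreover $S$ meets every member of $\cS$, the same bound
holds for $\E_\theta R_n$.
\end{enumerate}
\end{theo}

For $\alpha=0$ and singletons, all the savings together cost at most one unit
of average regret. Statement (iii) applies in particular to $\cS=\{S\}$. Some
restriction is needed there: a policy that obeyed the bound in expectation in
all environments would be consistent, and the bound of \citet{BK} would then
exclude any saving.

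\begin{proof}
Without changing the law of the game, we give $\cU$ and each run their own
independent infinite sequences of rewards. Then $\hat x_t$ is defined for all
$t$, and the number of blocks $\tau_{i,S}$ of run $(i,S)$ is defined whether
or not the run is performed. Its law depends on $\theta$ only through
$\theta_S$. Under $\P_\theta$, it is independent of the event that the run is
performed, whose probability we denote by $p_{i,S}(\theta)$. Let
$\Delta_S=\min_{k\in S}\Delta_k$. Lemma~\ref{lem:U}(a) with Markov's
inequality, and Hoeffding's inequality, give respectively
\begin{align}
p_{i,S}(\theta)&\leq\frac{2KA\log N_i}{N_i\Delta_S^2}
\qquad\text{if }\Delta_S>0,\label{eq:trig}\\
\P_\theta\big(\|\hat x_t-\theta_S\|>r_{i,t}\big)&\leq\frac{q}{(it)^2}.
\label{eq:hoef}
\end{align}
The second condition in \eqref{eq:test} and \eqref{eq:hoef} imply, for
$t\geq1$,
\begin{equation}\label{eq:tie}
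\P_\theta(\tau_{i,S}>t)\leq\IND_{w(\theta_S)\leq4dr_{i,t}}+\frac{q}{(it)^2}.
\end{equation}

Let us first prove (i). In this part, implicit constants depend only on $K$
and $\cZ$. In the first $n$ rounds, $\cU$ plays at most $n$ times, so these
plays cost at most the regret of $\cU$ at time $n$. Its average is
$O(\log^2n)$ by \eqref{eq:usual}. A block of run $(i,S)$ costs at most
$K(\Delta_S+w(\theta_S))$. Hence this run contributes nothing to $\cR_n$ if
$N_i\geq n$, and otherwise contributes at most $K(a_{i,S}+b_{i,S})$, where
$$
a_{i,S}=\int\Delta_S\,p_{i,S}(\theta)\,\E_\theta[\tau_{i,S}\wedge n]\,
d\lambda(\theta),\qquad
b_{i,S}=\int w(\theta_S)\,\E_\theta[\tau_{i,S}\wedge n]\,d\lambda(\theta).
$$
Given $\theta_S$, the variable
$\Delta_S=(\max_{k\notin S}\mu_k-\max_{k\in S}\mu_k)_+$ has a density bounded
by $KL$ on $(0,1]$. We use $p_{i,S}\leq1$ when $\Delta_S\leq1/N_i$, and
\eqref{eq:trig} otherwise. This yields, uniformly in $\theta_S$,
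\begin{equation}\label{eq:inner}
\int\Delta_S\,p_{i,S}(\theta)\,d\lambda\big((\nu_k)_{k\notin S}\big)
=O\Big(\frac{\log^2N_i}{N_i}\Big)=O\Big(\frac{i^4}{N_i}\Big).
\end{equation}

Write $\bar\P=\int\P_\theta\,d\lambda(\theta)$ and $\bar\E$ for its
expectation. By the Dirichlet integral, under $\bar\P$ the empirical law of
$t$ rewards of an arm is uniform over its $\binom{t+d}{d}\geq t^d/d!$
possible values, and different arms are independent. A ball of radius
$2r_{i,t}$ contains at most $(4tr_{i,t}+1)^q\leq(5tr_{i,t})^q$ possible
values of $\hat x_t$. Therefore
$$
\bar\E\Big[m_S\big(B(\hat x_t,2r_{i,t})\big)\Big]
=\int\bar\P\big(\|\hat x_t-y\|\leq2r_{i,t}\big)\,dm_S(y)
\leq(d!)^{|S|}(5r_{i,t})^q .
$$
By Markov's inequality and the first condition in \eqref{eq:test},
$$\bar\P(\tau_{i,S}>t)=O\big(N_{i-1}\,t^{\alpha-1}\log^{q/2}(3it)\big).$$
We sum over $1\leq t<\min(n,2^{i^3})$ and get
$\bar\E[\tau_{i,S}\wedge n]=O(i^{3+3q/2}N_{i-1}n^\alpha)$. Since
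$N_{i-1}/N_i=2\cdot4^{-i}$, Equation~\eqref{eq:inner} then gives
$$a_{i,S}=O\big(i^{7+3q/2}\,4^{-i}\big)\,n^\alpha .$$
We choose $i_0$ so large that
$K\sum_{S}\sum_{i\geq i_0}a_{i,S}\leq n^\alpha$ for all $n$.

If $S$ is a singleton, then $b_{i,S}=0$. Otherwise
$\lambda(w\leq u)\leq2Lu$ for all $u>0$, and \eqref{eq:tie} gives, when
$N_i<n$,
$$
b_{i,S}\leq1+\sum_{t=1}^{n}\Big(2L(4dr_{i,t})^2+\frac{q}{(it)^2}\Big)
=O(\log^2n).
$$
At most $\sqrt{\log_2n}$ indices $i$ satisfy $N_i<n$, so these terms add up
to $O(\log^{5/2}n)$. This proves (i).

\medskip
We turn to (ii) and (iii). Fix $S\in\cS$ and $\theta\in\Theta_S$; constants
may now depend on $\theta$. Consider the runs $(i,S')$, $S'\in\cS$.
\begin{itemize}
\item If $S'\subset S$, they cost nothing.
\item If $S'$ meets both $S$ and its complement, then $w(\theta_{S'})>0$, and
\eqref{eq:tie} gives $\E_\theta\tau_{i,S'}=O(\log i)$. So
$W'=\sum_ii^{-3/2}\tau_{i,S'}$ is integrable, and these runs cost at most
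$K(\log_2n)^{3/4}W'$ in the first $n$ rounds.
\item If $S'\cap S=\emptyset$, then by \eqref{eq:trig} and the
Borel--Cantelli lemma, almost surely only finitely many of them are
performed. Each has finite length. This case does not occur under the
assumption of (iii).
\end{itemize}
Thus the runs cost $o(\log n)$ almost surely, and also in expectation in case
(iii).

It remains to bound the number $N(n)$ of plays of $\cU$ in the first $n$
rounds. Write $\Lambda_n=\Lambda_{m_S}(\theta_S,n)$. Let $\Gamma_i$ be the
event that run $(i,S)$ is performed and that its empirical laws satisfy
$\|\hat x_t-\theta_S\|\leq r_{i,t}$ for all $t$. If the run is not performed,
then $\cU$ has drawn suboptimal arms more than $N_i/2$ times. Hence
Lemma~\ref{lem:U}(a) and \eqref{eq:hoef} give
$\P_\theta(\Gamma_i^c)=O(i^{-2})$.

Let $i(n)$ be the smallest $i\geq i_0$ such that
$\log N_{i-1}\geq\min\{\Lambda_n,\log n\}$ and $2^{i^3}\geq n$. Then
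$i(n)\to+\infty$ and
$$\log N_{i(n)}\leq\min\{\Lambda_n,\log n\}+O(\log^{2/3}n).$$
Suppose that $\Lambda_n\leq\log n$ and that $\Gamma_i$ occurs for $i=i(n)$.
For all $t\leq n$ we have
$$
m_S\big(B(\hat x_t,2r_{i,t})\big)\geq m_S\big(B(\theta_S,t^{-1/2})\big)
\geq t^{\beta-q/2}e^{-\Lambda_n}\geq\frac{t^{\beta-q/2}}{N_{i-1}},
$$
and $w(\hat x_t)\leq2dr_{i,t}$ because $w(\theta_S)=0$. So run $(i,S)$ lasts
at least $n$ rounds, and $N(n)\leq N_{i(n)}$. In all other cases we use
$N(n)\leq n$. By Lemma~\ref{lem:U}(b), the plays of $\cU$ cost at most
$$
(1+\varepsilon)C(\theta)\Big(\min\{\Lambda_n,\log n\}+O(\log^{2/3}n)
+\IND_{\Gamma_{i(n)}^c}\log n\Big)+W.
$$
The indicator tends to zero in expectation, and almost surely by the
Borel--Cantelli lemma. As $\varepsilon$ is arbitrary, (ii) and (iii) follow.
\end{proof}

\section{Bounds on policies that are $\alpha$-consistent on average}
\label{sec:low}

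We now show that no policy of the class improves on the interrupted ones.

\begin{theo}\label{th:low}
Fix a policy that is $\alpha$-consistent on average, and a set $S$. There is
a probability measure $m$ on $\R^q$ such that, for all $\theta\in\Theta_S$,
$$
\forall\varepsilon>0,\quad\lim_{n\to+\infty}
\P_\theta\Big(R_n\geq C(\theta)\Lambda_m(\theta_S,n)-\varepsilon\log n\Big)=1,
$$
and
$$\E_\theta R_n\geq C(\theta)\Lambda_m(\theta_S,n)-o(\log n).$$
\end{theo}

The measure describes where the policy incurs its average regret. For
$x\in\cP^S$, let
$$g_t(x)=\int\E_{(x,y)}R_t\,d\lambda(y),$$
where $y$ ranges over the laws of the arms outside $S$. Thus
$\int g_t\,d\lambda=\cR_t$. The next lemma says that a small regret in
$\theta$ at time $n$ makes $g_t$ large around $\theta_S$ at all earlier times
$t$. It extends the change of measure of \citet{LR} and \citet{BK} by moving
the best arms as well.

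\begin{lemm}\label{lem:change}
Fix any policy, $\theta\in\Theta_S$ and $\varepsilon\in(0,1)$. There exist
$\kappa>0$ and $n_0$ with the following property. If $n\geq n_0$,
$0\leq\ell\leq\log n$ and $\P_\theta(R_n\leq C(\theta)\ell)\geq\varepsilon$,
then for all $t\in\{1,\dots,n\}$,
$$
\int_{B(\theta_S,(2t)^{-1/2})}(1+g_t)\,d\lambda\ \geq\
\kappa\,t^{1-q/2}e^{-\ell}n^{-\varepsilon}.
$$
\end{lemm}

\begin{proof}
Constants in this proof depend only on $\theta$ and $\varepsilon$. The ball
has $\lambda$-measure at least a constant times $t^{-q/2}$, which settles the
case $t\leq n^\varepsilon$. Assume that $t>n^\varepsilon$. For $n$ large the
ball lies in $\cP^S$, and it suffices to show that $g_t(x')$ is at least a
constant times $te^{-\ell}n^{-\varepsilon}$ at each of its points $x'$.

Set $M=C(\theta)/\min_{k\notin S}\Delta_k$ and $\delta=\varepsilon/(1+KM)$.
For each $k\notin S$, choose $\tnu_k\in\cP$ with mean greater than $\mu^*$
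and $KL(\nu_k,\tnu_k)<(1+\delta)D_k(\theta)$. Choose $\eta>0$ such that all
these means exceed $\mu^*+2\eta$. Let $V_k$ be the set of tuples
$(\nu'_l)_{l\notin S}$ of elements of $\cP$ such that
\begin{itemize}
\item $\nu'_k$ has mean greater than $\mu^*+2\eta$, and
$\nu'_k(z)>e^{-\delta}\tnu_k(z)$ for all $z\in\cZ$;
\item $\nu'_l(z)>e^{-\delta}\nu_l(z)$ for all $z\in\cZ$ and all
$l\notin S\cup\{k\}$.
\end{itemize}
This set is open and nonempty, so $\lambda(V_k)>0$.

If $R_n\leq C(\theta)\ell$, then $T_l(n)\leq M\log n$ for all $l\notin S$,
and $T_k(n)\leq\ell/D_k(\theta)$ for at least one $k\notin S$. As $t\leq n$,
we can therefore fix $k\notin S$ such that the event
$$
\xi=\Big\{T_k(t)\leq\frac{\ell}{D_k(\theta)}\ \text{ and }\
T_l(t)\leq M\log n\ \text{ for all }l\notin S\Big\}
$$
satisfies $\P_\theta(\xi)\geq\varepsilon/K$. Let $y\in V_k$ and
$\theta'=(x',y)=(\nu'_1,\dots,\nu'_K)$. The event $\xi$ depends only on the
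first $t$ rounds, so
$$
\P_{\theta'}(\xi)=\E_\theta\big[e^{-\mathcal L}\IND_\xi\big],
\qquad\text{where}\quad
\mathcal L=\sum_{l=1}^K\sum_{u=1}^{T_l(t)}
\log\frac{\nu_l(X_{l,u})}{\nu'_l(X_{l,u})}.
$$
Define, with $j\in S$,
$$
Y_j=\max_{0\leq s\leq t}\sum_{u=1}^s
\log\frac{\nu_j(X_{j,u})}{\nu'_j(X_{j,u})},\qquad
Y'=\sup_{s\geq0}\sum_{u=1}^s
\Big(\log\frac{\nu_k(X_{k,u})}{\tnu_k(X_{k,u})}-(1+\delta)D_k(\theta)\Big),
$$
and $Y=Y'+\sum_{j\in S}Y_j$. On $\xi$, the definition of $V_k$ gives
$$
\mathcal L\leq Y+(1+\delta)\ell+\delta KM\log n\leq Y+\ell+\varepsilon\log n.
$$
By the strong law of large numbers, $Y'$ is $\P_\theta$-almost surely finite,
and its law depends only on $k$. For $j\in S$ and $n$ large, the terms of the
sum in $Y_j$ are bounded in absolute value by $at^{-1/2}$, for some constant
$a$. Their mean is
$KL(\nu_j,\nu'_j)\leq\sum_z(\nu_j(z)-\nu'_j(z))^2/\nu'_j(z)\leq a/t$, if $a$
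is large enough. Kolmogorov's maximal inequality gives
$\P_\theta(Y_j>a+v)\leq a^2/v^2$ for all $v>0$. Hence there is a constant
$v_0$ such that $\P_\theta(Y>v_0)\leq\varepsilon/(2K)$, and
$$
\P_{\theta'}(\xi)\geq\frac{\varepsilon}{2K}\,e^{-v_0}e^{-\ell}n^{-\varepsilon}.
$$
For $n$ large, the arms of $S$ have means at most $\mu^*+\eta$ in $\theta'$,
so their gaps are at least $\eta$. On $\xi$ they are drawn at least
$t-KM\log n\geq t/2$ times. Thus
$\E_{\theta'}R_t\geq\frac{\eta t}{2}\P_{\theta'}(\xi)$, and we conclude by
integrating over $y\in V_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Define the probability measure
$$
dm(x)=\sum_{j\geq0}\frac1{(j+1)(j+2)}\,
\frac{1+g_{2^j}(x)}{1+\cR_{2^j}}\,d\lambda(x).
$$
Fix $\theta\in\Theta_S$ and $\varepsilon\in(0,1)$, and write
$\Lambda_n=\Lambda_m(\theta_S,n)$. The term $j=0$ shows that
$m\geq\lambda/4$, so $\Lambda_n\leq\log n+O(1)$ by \eqref{eq:prop}. Thus
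$\ell_n=\Lambda_n-3\varepsilon\log n$ is at most $\log n$ for $n$ large. We
claim that
\begin{equation}\label{eq:claim}
\P_\theta\big(R_n\leq C(\theta)\ell_n\big)<\varepsilon
\qquad\text{for all large }n.
\end{equation}
Suppose that this fails for a large $n$. Then $\ell_n\geq0$, and
Lemma~\ref{lem:change} applies. Let $t\leq n$, and let $j$ be such that
$2^j\leq t<2^{j+1}$. The ball $B(\theta_S,t^{-1/2})$ contains
$B(\theta_S,(2\cdot2^j)^{-1/2})$, and
$(2^j)^{1-q/2}\geq\frac12t^{1-q/2}$. Since the policy is $\alpha$-consistent
on average, there is a constant $A'$ such that
$$(j+1)(j+2)(1+\cR_{2^j})\leq A'2^{j(\alpha+\varepsilon)}
\leq A't^\alpha n^\varepsilon.$$
The lemma, applied at time $2^j$, now gives
$$
m\big(B(\theta_S,t^{-1/2})\big)\geq
\frac{\kappa}{2A'}\,t^{\beta-q/2}e^{-\ell_n}n^{-2\varepsilon}.
$$
This holds for all $t\leq n$. Hence
$$\Lambda_n\leq\ell_n+2\varepsilon\log n+\log\frac{2A'}{\kappa}
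=\Lambda_n-\varepsilon\log n+\log\frac{2A'}{\kappa},$$
which is impossible for $n$ large. This proves \eqref{eq:claim}.

As $\varepsilon$ is arbitrary, the first statement follows. Moreover,
\eqref{eq:claim} gives $\E_\theta R_n\geq(1-\varepsilon)C(\theta)\ell_n$ for
$n$ large. Since $\Lambda_n=O(\log n)$, the second statement follows too.
\end{proof}

\section{Selectivity}\label{sec:sel}

\citet{SAE} call selectivity the ability to do as well, in each environment,
as the best of several given policies. Among consistent policies it holds
because there is an optimal one. Their Theorem 7 shows that, for the expected
regret, it can fail once $\alpha$-consistent policies are allowed. When
regrets are compared in probability, our class behaves in a third way:
selectivity holds, and yet every policy can be strictly improved.

\begin{prop}\label{prop:sel}
Let $\mathcal A_1,\mathcal A_2,\dots$ be policies that are
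$\alpha$-consistent on average. There is a policy $\mathcal A$ in the same
class such that, for all $j$, all $\theta$ and all $\varepsilon>0$,
$$
\lim_{n\to+\infty}\P_\theta\big(R_n(\mathcal A)\leq R_n(\mathcal A_j)
+\varepsilon\log n\big)=1,
$$
however the two games are coupled. Moreover, there is a dense set of
environments $\theta$ in which this holds for all $j$ and all
$\varepsilon>-C(\theta)\min\{\beta,d/2\}$.
\end{prop}

\begin{proof}
Let $m_{S,j}$ be the measure given by Theorem~\ref{th:low} for $\mathcal A_j$
and $S$, and let $m'_S=\sum_{j\geq1}2^{-j}m_{S,j}$. If $|S|\geq2$, set
$m_S=m'_S$. If $S$ is a singleton, Lebesgue's differentiation theorem shows
that $m'_S(B(x,r))=O(r^d)$ for $\lambda$-almost all $x\in\cP$. Choose a
countable dense set $Q_S$ of such points, and let $m_S$ be the average of
$m'_S$ and of a probability measure with an atom at each point of $Q_S$. Let
$\mathcal A$ be the interrupted policy in which $\cS$ contains all nonempty
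proper subsets.

By \eqref{eq:prop}, $\Lambda_{m_S}\leq\Lambda_{m_{S,j}}+O(1)$, so the first
statement follows from Theorems~\ref{th:up}(ii) and~\ref{th:low}. Now let $S$
be a singleton, and let $\theta\in\Theta_S$ satisfy $\theta_S\in Q_S$. Such
environments are dense. We have
$\Lambda_{m_{S,j}}(\theta_S,n)\geq\beta\log n-O(1)$ and
$\Lambda_{m_S}(\theta_S,n)\leq(\beta-d/2)_+\log n+O(1)$. The same two
theorems give the second statement.
\end{proof}

\section{The dimension of exceptional sets}\label{sec:dim}

We return to the expected regret. For a given policy, let
$\overline c(\theta)$ and $\underline c(\theta)$ be the upper and lower
limits of $\E_\theta R_n/(C(\theta)\log n)$. For a nonempty set
$F\subset\Theta_S$, define
$$
\gup(F)=\inf\ \sup_{\theta\in F}\overline c(\theta),\qquad
\glo(F)=\inf\ \sup_{\theta\in F}\underline c(\theta),
$$
where the infima are over policies that are $\alpha$-consistent on average.
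Let $E=\{\theta_S:\theta\in F\}$. Theorem~\ref{th:low}, and
Theorem~\ref{th:up} with $\cS=\{S\}$, give
\begin{equation}\label{eq:gamma}
\gup(F)=\inf_m\sup_{x\in E}\limsup_{n\to+\infty}\frac{\Lambda_m(x,n)}{\log n},
\qquad
\glo(F)=\inf_m\sup_{x\in E}\liminf_{n\to+\infty}\frac{\Lambda_m(x,n)}{\log n}.
\end{equation}
By \eqref{eq:prop}, a countable mixture of measures does at least as well as
each of them. Hence these infima are attained. For the same reason, a single
policy attains both of them for countably many given subsets of $\Theta_S$.

Recall that $\dP E$ is the infimum of the numbers $s$ such that $E$ is a
countable union of sets of upper box dimension less than $s$ \citep{Fal}. Let
$\overline d_m(x)$ and $\underline d_m(x)$ be the upper and lower limits of
$\log m(B(x,r))/\log r$ as $r\to0$, with the value $+\infty$ outside the
support of $m$. By monotonicity, they can be computed along $r=2^{-j}$ or
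along $r=t^{-1/2}$. The following duality is known \citep[see][]{Cut95}. We
recall its proof because we shall reuse the covering.

\begin{lemm}\label{lem:dual}
For any nonempty bounded set $E\subset\R^q$,
$$
\dP E=\inf_m\sup_{x\in E}\overline d_m(x),\qquad
\dH E=\inf_m\sup_{x\in E}\underline d_m(x).
$$
\end{lemm}

\begin{proof}
At most $r^{-s}$ disjoint balls can have mass at least $r^s$. So the set
$G_r=\{x:m(B(x,r))\geq r^s\}$ is covered by at most $r^{-s}$ balls of radius
$2r$. If $\overline d_m<s$ on $E$, then $E$ is covered by the sets
$\bigcap_{r\leq1/j}G_r$, $j\geq1$, which have upper box dimension at most
$s$. Hence $\dP E\leq s$. If $\underline d_m<s$ on $E$, then
$E\subset\bigcup_{j\geq j_0}G_{2^{-j}}$ for all $j_0$. Hence $E$ has zero
Hausdorff measure in every dimension $s'>s$, and $\dH E\leq s$.

Conversely, let $\dP E<s$, and write $E=\bigcup_{j\geq1}E_j$ with nonempty
sets $E_j$ of upper box dimension less than $s$. For $j,l\geq1$, give weight
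$2^{-j}/(l(l+1))$ to the uniform law on a smallest $2^{-l}$-net of $E_j$. The
resulting measure satisfies $\overline d_m\leq s$ on $E$. Finally let
$\dH E<s$. By pooling covers of $E$, we find balls $B(y_j,r_j)$ with $r_j>0$
such that
\begin{equation}\label{eq:cover}
\sum_jr_j^s\leq1\quad\text{and each }x\in E\text{ lies in such balls with
arbitrarily small radius.}
\end{equation}
Any probability $m\geq\sum_jr_j^s\delta_{y_j}$ satisfies
$m(B(x,2r_j))\geq r_j^s$ for $x\in B(y_j,r_j)$, so $\underline d_m\leq s$ on
$E$.
\end{proof}

\subsection{Savings at all large times}

\begin{theo}\label{th:pack}
For any nonempty $F\subset\Theta_S$,
$$\gup(F)=\Big(1-\alpha-\frac{q-\dP E}{2}\Big)_+ .$$
\end{theo}

The laws of the suboptimal arms play no role in this formula. The set $E$
need not be irregular for the result to be of interest. For $F=\Theta_S$, it
is an open subset of an affine space of codimension $|S|-1$, so that
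$\gup(\Theta_S)=(1-\alpha-\frac{|S|-1}{2})_+$. With $\alpha=0$, the regret
can thus be halved in all environments where two given arms are the best
ones, and it can be $o(\log n)$ in all environments where three given arms
are.

\begin{proof}
For fixed $m$ and $x$, set
\begin{equation}\label{eq:h}
h(t)=\Big(\beta-\frac q2\Big)\log t-\log m\big(B(x,t^{-1/2})\big).
\end{equation}
The upper limit of $h(t)/\log t$ is $\beta-(q-\overline d_m(x))/2$. Since
$\Lambda_m(x,n)=\max_{t\leq n}h(t)$ and $h(1)\geq0$, the upper limit of
$\Lambda_m(x,n)/\log n$ is the positive part of this quantity. We conclude
with \eqref{eq:gamma} and Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Savings along a subsequence}

The lower limit is more delicate, because it does not commute with the
maximum in \eqref{eq:Lambda}. For $s\in[0,q]$, set
$$
\varphi(s)=\Big(\beta-\frac{q-s}{2}\Big)_+,\qquad
\psi(s)=\frac{2\beta^2s}{2\beta s+q(q-s)}.
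$$

\begin{theo}\label{th:haus}
Let $F\subset\Theta_S$ be nonempty.
\begin{enumerate}
\item[(i)] If $q\leq2\beta$, then $\glo(F)=\varphi(\dH E)$.
\item[(ii)] If $q>2\beta$, then $\varphi(\dH E)\leq\glo(F)\leq\psi(\dH E)$.
\item[(iii)] If $S$ is a singleton and $q>2\beta$, then for each $s\in(0,q)$,
each of the two bounds in (ii) is attained by a set $F$ for which $E$ is
compact and $\dH E=s$.
\end{enumerate}
\end{theo}

When $q>2\beta$ and $0<s<q$, we have $\varphi(s)<\psi(s)$. Indeed
$\psi(s)>0$, and
$$\beta-\psi(s)=\frac{\beta q(q-s)}{2\beta s+q(q-s)}<\frac{q-s}{2}$$
because the denominator exceeds $2\beta q$. For a single best arm, Hausdorff
dimension therefore determines the best constant if and only if
$d\leq2(1-\alpha)$. With Bernoulli rewards, this means $\alpha\leq\frac12$.

\begin{proof}
With $h$ as in \eqref{eq:h}, we have $\Lambda_m(x,n)\geq h(n)_+$, and the
lower limit of $h(n)/\log n$ is $\beta-(q-\underline d_m(x))/2$. By
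\eqref{eq:gamma} and Lemma~\ref{lem:dual}, $\glo(F)\geq\varphi(\dH E)$. If
$q\leq2\beta$, then $h$ is nondecreasing, so $\Lambda_m(x,n)=h(n)$ and
equality holds. This proves (i) and the lower bound in (ii).

Let us prove the upper bound in (ii). If $\dH E=q$, take $m=\lambda$ and note
that $\psi(q)=\beta$. Otherwise let $\dH E<s<q$, and take balls as in
\eqref{eq:cover}. Let $\pi_j$ be the uniform law on $B(y_j,2r_j)$, and let
$m$ be a probability such that $m\geq\frac12(\lambda+\sum_jr_j^s\pi_j)$. Fix
$x\in E$. There is $\kappa>0$, depending only on $x$, such that whenever
$x\in B(y_j,r_j)$ and $r=r_j$,
$$
m(B(x,u))\geq\kappa\max\big\{u^q,\ r^s\min(1,u/r)^q\big\}
\qquad\text{for all }u\in(0,1].
$$
Take $u=t^{-1/2}$, so that $e^{h(t)}=u^{q-2\beta}/m(B(x,u))$. If $u\geq r$,
we bound the maximum below by a geometric mean:
$$\max\{u^q,r^s\}\geq(u^q)^{1-2\beta/q}(r^s)^{2\beta/q}
=u^{q-2\beta}r^{2\beta s/q}.$$
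This gives $\kappa e^{h(t)}\leq r^{-2\beta s/q}$. If $u<r$, then
$\kappa e^{h(t)}\leq t^\beta r^{q-s}$, which is also at most
$r^{-2\beta s/q}$ as long as
$$t\leq n_r=\big\lfloor r^{-(q-s)/\beta-2s/q}\big\rfloor.$$
Hence $\Lambda_m(x,n_r)\leq\frac{2\beta s}{q}\log\frac1r+\log\frac1\kappa$.
Since $r$ can be taken arbitrarily small,
$$
\liminf_{n\to+\infty}\frac{\Lambda_m(x,n)}{\log n}\leq
\frac{2\beta s/q}{(q-s)/\beta+2s/q}=\psi(s).
$$
We conclude by letting $s$ decrease to $\dH E$.

\medskip
It remains to prove (iii), where $q=d$. Let $J$ be a set of positive
integers, let $J(j)=|J\cap[1,j]|$, and let $x_0\in\cP$. Consider the compact
set
$$
E_J=\Big\{x_0+\sum_{j\in J}2^{-j}\omega_j:\ \omega_j\in\{0,1\}^d\Big\}.
$$
We remove finitely many elements from $J$ so that $E_J\subset\cP$; this
affects none of the limits below. Let
$F_J=\{\theta\in\Theta_S:\theta_S\in E_J\}$, whose projection is $E_J$. Let
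$\pi$ be the law on $E_J$ obtained with independent uniform $\omega_j$.

Fixing the $\omega_i$ with $i\leq j$ selects one of $2^{dJ(j)}$ equally
likely closed cubes in a grid of mesh $2^{-j}$. A ball of radius $2^{-j}$
meets at most $4^d$ cubes of this grid. So
$\pi(B(x,2^{-j}))\leq4^d2^{-dJ(j)}$ for all $x$, and
$\pi(B(x,2^{-j}))\geq2^{-dJ(j)}$ for $x\in E_J$. For any probability $m$,
Fubini's theorem gives
$\int m(B(x,2^{-j}))\,d\pi(x)\leq4^d2^{-dJ(j)}$. The series
$\sum_{j\geq0}(j+1)^{-2}2^{dJ(j)}m(B(x,2^{-j}))$ is therefore
$\pi$-integrable. In particular, there exist $x\in E_J$ and $A_x<+\infty$
such that
\begin{equation}\label{eq:typical}
m\big(B(x,2^{-j})\big)\leq A_x(j+1)^2\,2^{-dJ(j)}\qquad\text{for all }j\geq0.
\end{equation}
By Lemma~\ref{lem:dual}, the lower bound on $\pi$ and \eqref{eq:typical} show
that
$$\dH E_J=d\liminf_j\frac{J(j)}{j},\qquad\dP E_J=d\limsup_j\frac{J(j)}{j}.$$
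Moreover, if we keep only the times $t=4^i$ in \eqref{eq:Lambda}, then
\eqref{eq:gamma} and \eqref{eq:typical} give
\begin{equation}\label{eq:digits}
\glo(F_J)\geq\liminf_{j\to+\infty}\frac1{2j}\max_{0\leq i\leq j}\Phi(i),
\qquad\text{where}\quad\Phi(i)=2\beta i-d\,\big(i-J(i)\big).
\end{equation}

Let $\sigma=s/d$. If $J(j)/j\to\sigma$, both dimensions equal $s$. Then
$\varphi(s)\leq\glo(F_J)\leq\gup(F_J)=\varphi(s)$ by Theorem~\ref{th:pack},
so the lower bound is attained.

Now let $J$ be the set of positive integers outside
$\bigcup_{l\geq1}(\sigma\,l!,\ l!]$. Let
$\sigma\,l!\leq j\leq\sigma\,(l+1)!$, with $l$ large. The number of integers
up to $j$ that are missing from $J$ is
$$j-J(j)=\min(j,l!)-\sigma\,l!+O\big((l-1)!\big),$$
and the error term is $o(j)$. The main term is at most $(1-\sigma)j$, with
equality at $j=l!$. Hence $\liminf J(j)/j=\sigma$, and $\dH E_J=s$. Taking
$i=\lfloor\sigma\,l!\rfloor$ and $i=j$, we also obtain
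$$
\max_{i\leq j}\Phi(i)\geq
\max\big\{2\beta\sigma\,l!,\ \ 2\beta j-d(1-\sigma)\,l!\big\}-o(j).
$$
We bound the last maximum below by the average of its two terms, with weights
proportional to $d(1-\sigma)$ and $2\beta\sigma$. The terms in $l!$ cancel,
and \eqref{eq:digits} yields
$$
\glo(F_J)\geq\frac{2\beta^2\sigma}{2\beta\sigma+d(1-\sigma)}=\psi(s).
$$
So the upper bound is attained as well.
\end{proof}

We can now say exactly where the bound \eqref{eq:SAE} may fail when
consistency holds only on average.

\begin{coro}\label{cor:size}
Consider policies that are $\alpha$-consistent on average.
\begin{enumerate}
\item[(i)] Let $0\leq c<1-\alpha$. For every such policy,
$$\dH\{\theta:\underline c(\theta)\leq c\}\leq Kd-2(1-\alpha-c)$$
whenever this set is nonempty. If $c\geq1-\alpha-d/2$, equality holds for
some policy. In particular, $\underline c(\theta)\geq1-\alpha$ for
$\lambda$-almost all $\theta$.
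\item[(ii)] Let $F\subset\Theta_S$ be nonempty. There is such a policy with
$\underline c(\theta)<1-\alpha$ for all $\theta\in F$ if and only if $E$ is a
countable union of sets of Hausdorff dimension less than $q$.
\end{enumerate}
\end{coro}

The set $\cP$ contains a dense $G_\delta$ set of Hausdorff dimension zero. By
(ii), the inequality in \eqref{eq:SAE} can therefore fail in a residual
subset of the open set $\Theta_{\{1\}}$, although it holds almost everywhere.

\begin{proof}
We use the fact that $\dH(E\times V)=\dH E+p$ for nonempty $E$ and nonempty
open $V\subset\R^p$ \citep[Chapter 7]{Fal}.

Let $F=\{\theta\in\Theta_S:\underline c(\theta)\leq c\}$. If it is nonempty,
Theorem~\ref{th:haus} gives $\varphi(\dH E)\leq c$, so that
$\dH E\leq q-2(\beta-c)$. Since $F\subset E\times\R^{Kd-q}$, the inequality
in (i) follows by taking the union over $S$. For the equality, take
$S=\{1\}$, $s=d-2(\beta-c)$, and a set $J$ such that $J(j)/j\to s/d$. By
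Theorem~\ref{th:pack}, some policy has $\overline c\leq c$ on $F_J$. As $E_J$
is compact, $F_J$ contains a set $E_J\times V$ with $V$ open and nonempty,
and this set has dimension $s+(K-1)d=Kd-2(\beta-c)$. The last statement of
(i) follows by letting $c$ increase to $\beta$ along a sequence.

If $\underline c<\beta$ on $F$, then $F$ is the union of the sets
$F\cap\{\underline c\leq\beta-1/j\}$, $j\geq1$. By Theorem~\ref{th:haus}, the
nonempty ones have projections of dimension at most $q-2/j$. Conversely, let
$E=\bigcup_jE_j$ with nonempty sets $E_j$ such that $\dH E_j<q$, and let
$F_j=\{\theta\in F:\theta_S\in E_j\}$. Both $\varphi$ and $\psi$ are less
than $\beta$ on $[0,q)$, so $\glo(F_j)<\beta$ for all $j$. As noted after
\eqref{eq:gamma}, one policy attains all these values.
\end{proof}

\end{document}
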